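# Thompson Sampling Pays for the Number of Actions in Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline-to-online agent should start as well as its dataset allows and then keep improving. Hu et al. (2024) propose Thompson sampling (TS) for this task. For $d$-dimensional linear MDPs, they state a Bayesian regret bound in terms of the dataset size $N$ and a coverage coefficient $C$, with no dependence on the number of actions $A$. We show that this bound cannot hold, and we find the correct rate.

With a correct prior and an exact posterior, TS can lose order $\gamma=\min\{1,\sqrt{Cd\log A/N}\}$ in its first episode, whereas a pessimistic agent loses only $\varepsilon=\min\{1,\sqrt{Cd/N}\}$. When $A\ge2^d$ and $C\ge d\gamma^2$, the worst-case Bayesian regret of TS over $K$ episodes is

$$\min\{\varepsilon K,\;d\sqrt K\}+\min\{\gamma K,\;d\sqrt{\gamma K}\},$$

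up to horizon factors and logarithms that do not involve $A$. The first term is the optimal regret, so the second is the cost of probability matching. With enough actions, an arbitrarily large dataset with constant coverage does not improve the worst-case rate of TS at all.

## 1 Introduction

Offline reinforcement learning (RL) can find a good policy whenever the data cover an optimal one, and the usual tool is pessimism (Jin et al., 2021). Online RL needs exploration, which pessimism suppresses. An agent that is pretrained offline and fine-tuned online has to meet both demands.

Hu et al. (2024) argue that probability matching meets them. A posterior sample is distributed like the true model, so its optimal policy should be covered as well as the true optimal policy is. For linear MDPs they state a first-episode suboptimality of $\tilde O(\sqrt{Cd^3/N})$ and a regret of

$$\tilde O\Big(d^{3/2}\big(\sqrt{N/C+K}-\sqrt{N/C}\big)\Big), \tag{1}$$

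where we omit powers of the horizon. We ask how far these guarantees can be improved:

> *How much is a dataset that covers the optimal policy worth to Thompson sampling?*

The answer depends on a parameter that is absent from (1). The sampled policy is covered when it runs in the *sampled* model, but the agent runs it in the *true* model. With many actions, a greedy policy can stay in the covered region on every state that its own model considers likely, and leave that region on states that actually occur. Excluding such policies takes a number of samples proportional to $\log A$, even in constant dimension.

We make three contributions.

1. We construct linear MDPs in which TS overfits in this way. They refute both guarantees above.
2. We prove a matching upper bound. The resulting regret curve has four phases, and in one of them the regret decays only as $N^{-1/4}$.
3. We compare TS with the best agent. The ratio of their worst-case regrets reaches $\sqrt{\log A}$, which is already $\sqrt d$ for $2^d$ actions.

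### 1.1 Related Works

**Offline RL.** Pessimistic value iteration has guarantees in linear MDPs that are free of $A$ (Jin et al., 2021). Pessimistic actor-critic methods are analyzed by Zanette et al. (2021) and Golowich and Moitra (2024), and our benchmark agent is a variant of theirs. A factor $\log A$ from counting greedy policies appears in the upper bound of Xie et al. (2021). We show that TS really pays such a factor.

**Offline-to-Online RL.** Frequentist guarantees are known for linear MDPs (Wagenmaker and Pacchiano, 2023; Tan et al., 2024) and linear bandits (Chandak et al., 2026). The closest successor to Hu et al. (2024) is Chen (2026), who analyzes information-directed sampling with known transitions and with coverage of the algorithm's own visitation. That work separates TS from information-directed sampling by a constant factor, using an informative action that TS never plays. Our separation is unbounded, and it comes from unknown transitions.

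**Bayesian RL.** Online, TS is minimax optimal to leading order in tabular and linear mixture MDPs (Goo and Hong, 2026). Offline, the guarantees of Uehara and Sun (2021) and Nguyen-Tang and Arora (2024) concern algorithms that combine posterior samples with incremental policy updates. They do not cover the greedy policy of one sample. We know of no earlier lower bound showing that exact TS needs a dependence on $A$ under the Bayesian coverage coefficient.

**Borrowed ideas.** We place actions on a circle so that a low-dimensional argmax can encode arbitrary subsets. This device comes from lower bounds for multiclass empirical risk minimization (Daniely and Shalev-Shwartz, 2014). We combine it with noisy parities and the standard hypercube bandit (Lattimore and Szepesvári, 2020, Chapter 24). Our upper bound starts from the confidence-set analysis of Osband et al. (2013) and Russo and Van Roy (2014).

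## 2 Preliminaries

### 2.1 Episodic Reinforcement Learning

A model $M$ has a finite state space of arbitrary size, at most $A$ actions, horizon $H$, a fixed initial state $s_1$, and random rewards in $[0,1]$. We write $\mathbb E^\pi_M$ for the expectation over a trajectory of $\pi$ in $M$, and $V^\pi_M$ for its expected return. The policy $\pi^*_M$ is greedy for the optimal $Q$-function, with ties broken in a fixed order.

Throughout, $\log$ has base 2, and $c$ is a positive absolute constant that may change between occurrences.

### 2.2 Linear Function Approximation

A *linear MDP* (Jin et al., 2020) has a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Its transitions and mean rewards are

$$P_h(s'\mid s,a)=\phi(s,a)^\top\mu_h(s'),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h .$$

Write $\mu^M_h(F)=\sum_sF(s)\mu_h(s)$ and $w_h^M(F)=\theta_h+\mu_h^M(F)$. We assume $\|\theta_h\|\le\sqrt d$, and $\|\mu^M_h(F)\|\le\sqrt d$ whenever $\|F\|_\infty\le1$.

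### 2.3 Coverage and Bayesian Learning

The true model $M$ is drawn from a known prior $\beta$ on linear MDPs with a common $\phi$. The agent receives $N$ independent trajectories of a fixed behavior policy $\rho$, and then plays policies $\pi_1,\dots,\pi_K$. Let

$$\Delta_k=V_M^{\pi^*_M}-V_M^{\pi_k},\qquad \mathrm{BayesRegret}(N,K)=\sum_{k\le K}\mathbb E\Delta_k .$$

Let $\Sigma_h^*(M)$ and $\Sigma_h^\rho(M)$ be the second-moment matrices of $\phi_h=\phi(s_h,a_h)$ in $M$, under $\pi^*_M$ and $\rho$ respectively. Let $C_h(M)$ be the least number with $\Sigma^*_h(M)\preceq C_h(M)\Sigma^\rho_h(M)$. The *Bayesian coverage coefficient* (Uehara and Sun, 2021; Hu et al., 2024) is

$$C^\dagger_\beta=\max_h\mathbb E_{M\sim\beta}\,C_h(M).$$

A *problem* is a triple $(\phi,\beta,\rho)$ with $C_\beta^\dagger\le C$.

Let $\mathcal H_k$ consist of the dataset and the first $k-1$ episodes. TS draws $M_k$ from the posterior given $\mathcal H_k$ and plays $\pi_k=\pi^*_{M_k}$. Hence

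$$(M_k,\mathcal H_k)\ \text{and}\ (M,\mathcal H_k)\ \text{have the same law.} \tag{2}$$

## 3 Theoretical Analysis

Unless stated otherwise, $d\ge20$, $H\ge2$, $A\ge2^{20}$, $C\ge16$ and $N,K\ge1$. Put $\iota=\ln(2dH(N+K))$ and

$$\varepsilon=\min\Big\{1,\sqrt{\tfrac{Cd}{N}}\Big\},\qquad \gamma=\min\Big\{1,\sqrt{\tfrac{Cd\log A}{N}}\Big\},$$

$$R_0=\min\{\varepsilon K,\,d\sqrt K\},\qquad g(t)=\min\{t,\,d\sqrt t\}.$$

The function $g(t)$ is the minimax regret rate of a $d$-dimensional linear bandit played for $t$ rounds without offline data.

### 3.1 Lower Bounds for Thompson Sampling

Our main result says that TS can spend a $\gamma$ fraction of its episodes learning a bandit problem that it never needed to enter.

**Theorem 1 (Lower bound).**

(a) There is a problem on which TS has $\mathbb E\Delta_1\ge c\gamma$.

(b) If $A\ge2^d$, there is a problem on which TS has

$$\mathrm{BayesRegret}(N,K)\ge c\,g\Big(\min\big\{\gamma K,\ \min\{d,C/\gamma^2\}\cdot d\log A\big\}\Big).$$

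In both problems, every model in the support of the prior has $C_h(M)\le C$, and its optimal policy is unique up to actions with identical features. The problems can be chosen so that one fixed policy has arbitrarily small regret.

*Proof.* See Section 4 and Appendix B.1. ∎

The coverage bound holds model by model, so it also holds under every posterior. No tie-breaking rule avoids the lower bound. Letting $A$ grow gives two consequences.

**Corollary 2.** Let $C=16$ and $H=2$.

(a) For all $d\ge 20$, $N$ and $K$, there is a problem with finitely many actions on which TS has regret at least $c\min\{K,d\sqrt K\}$.

(b) Let $1=a_1\ge a_2\ge\cdots$ tend to zero. There is a single problem with $d=20$, and countably many states and actions, on which TS has $\mathbb E\Delta_1\ge ca_N$ for every $N$.

*Proof.* See Appendix B.2. ∎

Part (a) contradicts (1), which tends to zero as $N$ grows. Part (b) shows that taking $N$ large in terms of the instance does not restore the bound. It concerns only the first episode, so freezing the posterior during the online phase does not restore it either.

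The step that fails is in the proof of the information-theoretic theorem of Hu et al. (2024). There, an expectation along the agent's trajectory is equated with one along the optimal trajectory. By (2), the pair $(\pi_k,M_k)$ has the law of $(\pi^*_M,M)$. The pair $(\pi_k,M)$ generally does not.

Their analysis uses one sample per episode, as we do, but their pseudocode draws a new sample at every step. Such resampling is known to harm online exploration (Russo et al., 2018). It also breaks the offline guarantee, for a simpler reason.

**Proposition 3 (Resampling at every step).** For every $N$, there is a tabular problem with three states, two actions, $H=2$ and $C=2$ on which TS with per-step resampling has $\mathbb E\Delta_1\ge1/9$.

*Proof.* See Appendix B.3. ∎

### 3.2 The Exact Rate in Linear MDPs

We next show that nothing worse than Theorem 1 can happen.

**Theorem 4 (Upper bound).** On every problem, TS satisfies $\mathbb E\Delta_k\le cH^3\sqrt\iota\,\gamma$ for all $k\le K$, and

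$$\mathrm{BayesRegret}(N,K)\le cH^3\iota^2\big(R_0+g(\gamma K)\big).$$

*Proof.* See Appendix B.4. ∎

Up to horizon and logarithmic factors, the rates stated by Hu et al. (2024) are therefore valid when $\log A\le d^2$. Their first-episode rate can be improved when $\log A\ll d^2$, and it is false when $\log A\gg d^2$.

Let $R^{\rm TS}$ be the supremum over problems of the regret of TS. Let $R^\star$ be the supremum over problems of the least regret achievable by any agent.

**Theorem 5 (The cost of probability matching).** Suppose that $A\ge2^d$ and $C\ge d\gamma^2$. The second condition holds if $C\ge d$ or $N\ge d^2\log A$. Then, within factors of $cH^3\iota^2$,

$$R^\star\asymp R_0,\qquad R^{\rm TS}\asymp R_0+g(\gamma K).$$

*Proof.* See Appendix B.5. ∎

The bounds on $R^\star$ adapt standard arguments and serve as a benchmark. Table 1 lists the four phases of the comparison.

| Number of episodes | Best agent | Thompson sampling |
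|---|---|---|
| $K\le d^2/\gamma$ | $\varepsilon K$ | $\gamma K$ |
| $d^2/\gamma\le K\le d^2\gamma/\varepsilon^2$ | $\varepsilon K$ | $d\sqrt{\gamma K}$ |
| $d^2\gamma/\varepsilon^2\le K\le d^2/\varepsilon^2$ | $\varepsilon K$ | $\varepsilon K$ |
| $K\ge d^2/\varepsilon^2$ | $d\sqrt K$ | $d\sqrt K$ |

*Table 1: Worst-case Bayesian regret under the conditions of Theorem 5. When $\gamma<1$, the ratio in the first row is $\sqrt{\log A}$, and the regret of TS in the second row is proportional to $N^{-1/4}$.*

TS is thus optimal in the long run. Its excess regret falls at the start of fine-tuning, when offline data should help most.

## 4 Construction

The hard instance has two requirements. The optimal policy of each model must almost never use certain uncovered directions, which we call the *trap*. Yet the optimal policy of one model must enter the trap when it runs in another, and the data must not tell the two models apart.

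**Parameters.** Let $b=\lfloor d/8\rfloor$, $\ell=\lfloor\frac12\log A\rfloor$, $\mathcal Z=\mathbb F_2^\ell\setminus\{0\}$ and $L=|\mathcal Z|$. Then

$$b\ge\max\{2,d/16\},\qquad L\ge1023,\qquad \ln L\ge\tfrac14\log A .$$

Choose $q\in(0,1]$ and $J,m\in[b]$ with $12Jq^2\le C$. We require that $J=m=1$ or $A\ge2^d$. Set

$$\kappa=\sqrt{12Jq^2/C}\le1,\qquad \zeta=\tfrac18\min\{1,\,m/\sqrt{qK}\},$$

and let $\eta>0$ be small. Assign distinct unit vectors $p(z)\in\mathbb R^2$ to the elements $z\in\mathcal Z$. For $y\in\mathbb F_2^\ell$, write $\sigma_y(z)=(-1)^{\langle y,z\rangle}$.

**Features.** The states are $s_1$, an absorbing state $\bot$, and the pairs $(i,y)\in[b]\times\mathbb F_2^\ell$. Let $U$ be the uniform law on these pairs.

Take orthonormal vectors $e_{\rm go},e_{\rm pr},e_{\rm c},e_{\rm tr},e_1,\dots,e_J$, and put $e_0=0$. Let $E_1,\dots,E_b$ embed $\mathbb R^2$, and let $E_*$ embed $\mathbb R^m$, into further disjoint sets of coordinates. This uses at most $4+4b\le d$ dimensions. The feature map is $\phi=\psi/2$, with $\psi$ as follows.

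| State | Action | $\psi$ |
|---|---|---|
| $s_1$ | $\mathrm{go}_{j'}$, $0\le j'\le J$ | $e_{\rm go}+qe_{j'}$ |
| $s_1$ | $\mathrm{probe}_{j'}$, $0\le j'\le J$ | $e_{\rm pr}+\kappa e_{j'}$ |
| $\bot$ | any | $e_{\rm c}$ |
| $(i,y)$ | anchor $p\in\{(\pm\frac12,0),(0,\pm\frac12)\}$ | $e_{\rm c}+E_ip$ |
| $(i,y)$ | $(z,x)\in\mathcal Z\times\{\pm1\}^m$ | $e_{\rm c}+E_ip(z)+\mathbf 1\{\sigma_y(z)=-1\}\,(e_{\rm tr}+E_*x/\sqrt m)$ |

Each state has at most $\max\{2J+2,\,2^{\ell+m+1}\}\le A$ actions, and we pad with duplicates.

**Prior.** A model is a uniformly random triple $(j,u,v)\in[J]\times\mathcal Z^b\times\{\pm1\}^m$. Its transition law is the linear function of $\psi$ given by

$$e_{\rm go}\mapsto(1-q)\delta_\bot+qU,\qquad e_{\rm pr}\mapsto U,\qquad e_{\rm c}\mapsto\delta_\bot,\qquad e_j\mapsto(1-\eta)\,\sigma_y(u_i)\,U(i,y).$$

All other basis vectors map to zero. Rewards are Bernoulli with mean $\psi^\top\vartheta$, where

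$$\vartheta=\tfrac12e_{\rm go}+\tfrac14e_{\rm pr}+\tfrac12e_{\rm c}+\eta e_j+\eta\sum_iE_ip(u_i)-\tfrac\zeta2e_{\rm tr}+\tfrac{\zeta}{2\sqrt m}E_*v .$$

With $d_{\rm H}$ denoting Hamming distance, the mean reward of $(z,x)$ at $(i,y)$ is therefore

$$\tfrac12+\eta\,p(z)^\top p(u_i)-\mathbf 1\{\sigma_y(z)=-1\}\,\zeta\,d_{\rm H}(x,v)/m. \tag{3}$$

**Behavior policy.** At $s_1$, the policy $\rho$ plays $\mathrm{go}_0$ and $\mathrm{probe}_0$ with probability $1/3$ each, and every other probe with probability $1/(3J)$. At $(i,y)$ it plays a uniform anchor with probability $1-\sqrt\eta$, and a uniform action otherwise.

**Lemma 6.** For small $\eta$, each model is a linear MDP with $C_h(M)\le C$ for all $h$. Its optimal policy plays $\mathrm{go}_j$ and then $(u_i,v)$ at $(i,y)$, and is unique up to identical features. Playing $\mathrm{go}_0$ and then an anchor loses at most $3\eta$ per episode.

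**Lemma 7.** Suppose that

$$\frac{4Nq^2}{Cb}\le\frac{\log A}{64}\qquad\text{and}\qquad\frac{16qK}{Jb}\le\frac{\log A}{64}. \tag{4}$$

Then, for small $\eta$, TS has $\mathbb E\Delta_k\ge q\zeta/64$ for every $k\le K$.

Both lemmas are proved in Appendix B.1. The mechanism is as follows. After $\mathrm{go}_j$, almost every $y$ is orthogonal to $u_i$, so the optimal action avoids the trap. Any other $z$ enters it half of the time. The probes reveal parities of $u_i$ with bias only $\kappa$, which is too little to identify $u_i$. TS therefore plays a wrong $z$, enters the trap, and has to learn $v$ from scratch. The $J$ indistinguishable go actions slow down the online search for $u$, which is what makes the lower bound tight.

## 5 Conclusion

Coverage of the optimal policy protects a pessimistic agent however many actions there are. It protects Thompson sampling only once $N$ exceeds $Cd\log A$, and we have determined the resulting regret.

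Our bounds are not sharp in $H$, and the cumulative bounds need not match when $A<2^d$ or $C<d\gamma^2$. They are worst-case over priors, and the hard priors contain near ties, so they do not contradict the empirical findings of Hu et al. (2024). It would be useful to identify natural priors that exclude this kind of overfitting.

## A Algorithm Details

**Estimators.** Let $\delta=1/(N+K)$ and $\lambda=\lceil8\ln(dH/\delta)\rceil$. Let $(\phi_t,r_t,s'_t)$ range over the step-$h$ samples in $\mathcal H_k$, with the $N$ offline samples first. Define

$$\Lambda_{k,h}=\lambda I+\sum_t\phi_t\phi_t^\top,\qquad \hat w_{k,h}(V)=\Lambda_{k,h}^{-1}\sum_t\phi_t\big(r_t+V(s_t')\big).$$

Let $\Pi_s$ be the Euclidean projection onto the convex hull of $\{\phi(s,a)\}_a$. Let $\mathcal V$ consist of the functions $s\mapsto\max_a\phi(s,a)^\top w$ and $s\mapsto\Pi_s(\omega)^\top w$, clipped to $[0,H]$, where $\|w\|\le H\sqrt d$ and $\|\omega\|\le\sqrt N$.

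Let $B=cH\sqrt{d\iota}$, with $c$ as in Lemma 8. Call a model $M'$ *$k$-good* if, for all $h$,

$$\sup_{V\in\mathcal V}\|w_h^{M'}(V)-\hat w_{k,h}(V)\|_{\Lambda_{k,h}}\le B \tag{5}$$

and $\Lambda_{1,h}\succeq\frac N2\Sigma_h^\rho(M')$. The second condition and Cauchy–Schwarz give, for every $\nu\in\mathbb R^d$,

$$\mathbb E_{M'}^{\pi^*_{M'}}|\phi_h^\top\nu|\le\sqrt{2C_h(M')/N}\;\|\nu\|_{\Lambda_{1,h}}. \tag{6}$$

**The pessimistic benchmark.** This is the scheme of Zanette et al. (2021) with a Euclidean actor. Let $\mathcal M$ be the compact set of linear MDP parameters that satisfy (5) for $k=1$. If $\mathcal M$ is empty, act arbitrarily. Otherwise, for $t=1,\dots,N$:

1. Let $\omega_h^t=\sum_{t'<t}w_h^{t'}/(H\sqrt{dN})$. Let $\pi^t_h(\cdot\mid s)$ be an action distribution with mean feature $\Pi_s(\omega^t_h)$.
2. Let $M^t$ minimize $V^{\pi^t}_{M'}$ over $M'\in\mathcal M$. Let $V^t_h$ be the value functions of $\pi^t$ in $M^t$, and put $w_h^t=w_h^{M^t}(V^t_{h+1})$.

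In each episode, play $\pi^t$ for a uniformly random $t$. Since $\|w_h^t\|\le H\sqrt d$ and $\|\omega^t_h\|\le\sqrt N$, we have $V_h^t\in\mathcal V$.

## B Missing Proofs

### B.1 Proof of Theorem 1

**Proof of Lemma 6.** The image of $e_j$ has total mass zero in each block $i$, because $u_i\ne0$. Its absolute value is at most $U$. All transition laws are therefore probability distributions. After any action at $s_1$, the index $i$ is uniform given that the next state is not $\bot$.

For small $\eta$, the mean rewards lie in $[\frac14,\frac34]$ and $\|\vartheta\|\le1$. Also $\|\psi\|\le2$. Hence $\|\phi\|\le1$ and $\|\theta_h\|\le2$. Four coordinates of $\mu_h$ are nonzero, each with total variation at most 2. So $\|\mu_h(F)\|\le4\le\sqrt d$ when $\|F\|_\infty\le1$.

By (3), the best reward at $(i,y)$ is $\frac12+\eta$, and only the feature of $(u_i,v)$ attains it. The optimal returns over the first two steps are $1+2q\eta$ after $\mathrm{go}_j$, $1+q\eta$ after any other go action, and at most $\frac34+2\eta$ after a probe. This identifies the optimal policy, which reaches every $(i,y)$ with positive probability. Playing $\mathrm{go}_0$ and an anchor returns at least $1-q\eta/2$, so it loses at most $3\eta$.

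It remains to bound the coverage, which we may compute with $\psi$ in place of $\phi$. At step 1,

$$\psi(\mathrm{go}_j)=\psi(\mathrm{go}_0)+\tfrac q\kappa\big(\psi(\mathrm{probe}_j)-\psi(\mathrm{probe}_0)\big).$$

Cauchy–Schwarz, weighted by the behavior probabilities, gives

$$C_1(M)\le3+(3J+3)q^2/\kappa^2\le3+C/2\le C.$$

At step 2, fix $\nu\in\mathbb R^d$. Put $\nu_{\rm c}=e_{\rm c}^\top\nu$, $\nu_i=E_i^\top\nu$ and

$$D=\nu_{\rm c}^2+\frac1{12b}\sum_i\|\nu_i\|^2.$$

The behavior policy avoids $\bot$ with probability at least $2/3$. Hence $\bot$ and the anchor branch of $\rho$ together contribute at least $(1-\sqrt\eta)D$ to $\mathbb E^\rho_M(\psi^\top\nu)^2$. Since $(|\nu_{\rm c}|+\|\nu_i\|)^2\le13(\nu_{\rm c}^2+\|\nu_i\|^2/12)$, the optimal policy contributes at most $13D$ outside the trap.

The optimal policy visits a trap state-action pair at $(i,y)$ with probability at most $q\eta U(i,y)$. The uniform branch of $\rho$ visits the same pair, through $\mathrm{probe}_0$, with probability at least $\sqrt\eta\,U(i,y)/(3A)$. This is larger for small $\eta$. Thus $C_2(M)\le16$.

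At later steps both policies are at $\bot$, so $C_h(M)=1$. ∎

This proof uses only parts of $\Sigma^\rho_h$ that are the same in all models. The bound therefore also holds if $\Sigma_h^\rho$ is computed in one fixed model.

**Proof of Lemma 7.** Consider the agent that samples $(j_k,u_k,v_k)$ from the posterior, plays $\mathrm{go}_{j_k}$, and then plays $(u_{k,i},v_k)$ at $(i,y)$. For small $\eta>0$ this is TS. The agent is also defined at $\eta=0$. On histories of probability zero, let it sample from the prior.

*Step 1: reduction to $\eta=0$.* The whole experiment has finitely many outcomes. If an outcome has positive probability at $\eta=0$, all the posterior denominators along it are positive, so its probability is continuous at $\eta=0$. The losses are nonnegative and continuous in $\eta$. Hence $\liminf_{\eta\to0}\mathbb E\Delta_k$ is at least the value at $\eta=0$. It suffices to prove $\mathbb E\Delta_k\ge q\zeta/32$ at $\eta=0$, which we now assume.

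The likelihood is then a product of two factors. One depends on $(j,u)$ and the first-step transitions. The other depends on $v$ and the rewards received in the trap. The posterior is therefore a product as well. So the samples $(j_k,u_k)$ and the visited states evolve without reference to $v$, to the samples $v_k$, or to any reward.

*Step 2: the sample rarely finds $u$.* We show that

$$\frac1b\sum_i\mathbb P(u_{k,i}=u_i)\le\frac12. \tag{7}$$

For each go action, draw in advance an independent sequence of next states, and reveal one entry whenever that action is played online. Fix $j$ and let $K_0=\lfloor16K/J\rfloor$. Let $Y$ consist of the offline first-step actions and next states, together with the first $K_0$ entries for $\mathrm{go}_j$. Let $W$ consist of the sequences for the other actions and the agent's random seeds.

Let $\mathbb P_0$ be the null model in which $e_j$ also maps to zero. Under $\mathbb P_0$ and under every $(j,u)$, the variable $W$ has the same law and is independent of $Y$.

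Let $\mathcal L_u$ be the likelihood ratio of $Y$ under $(j,u)$ against $\mathbb P_0$. An observation $(i,y)$ contributes a factor $1+\kappa\sigma_y(u_i)$ after $\mathrm{probe}_j$, and a factor $1+\sigma_y(u_i)$ after $\mathrm{go}_j$. All other factors are 1. Let $o$ be the number of indices with $u_i=u_i'$. Orthogonality of parities gives

$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=\Big(1+\frac{\kappa^2o}{3Jb}\Big)^N\Big(1+\frac{qo}b\Big)^{K_0}\le e^{\alpha o},\qquad \alpha=\frac{4Nq^2}{Cb}+\frac{qK_0}b. \tag{8}$$

By (4), $\alpha\le\frac1{32}\log A\le\frac18\ln L$.

Taking $u=u'$ shows that the KL divergence of the law of $Y$ from its null law is at most $\alpha b$. The $u_i$ are independent, so conditionally on $j$,

$$\sum_iI(u_i;Y,W)\le I(u;Y)\le\alpha b.$$

By Fano's inequality, every estimator $\hat u(Y,W)$ satisfies

$$\frac1b\sum_i\mathbb P(\hat u_i=u_i\mid j)\le\frac{\alpha+\ln2}{\ln L}\le\frac14 .$$

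Let $O_j$ be the event that $\mathrm{go}_j$ is played more than $K_0$ times in the $K$ episodes. This event is determined by $(Y,W)$, and outside it $u_k$ is a function of $(Y,W)$. For (7), it remains to show that $\frac1J\sum_j\mathbb P(O_j\mid j)\le\frac14$.

If $J=1$, then $O_j$ is empty. Otherwise $A\ge2^d$, so $b\le\sqrt L$. Averaging (8) over independent $u$ and $u'$ gives

$$\mathbb E_0\big[(\mathbb E_u\mathcal L_u)^2\big]\le\big(1+e^\alpha/L\big)^b\le\exp(L^{-3/8})\le e^{1/8}.$$

The law of $Y$ given $j$ is thus within total variation distance $\frac12\sqrt{e^{1/8}-1}<\frac3{16}$ of its null law.

The null model does not depend on $j$, and at most $K/(K_0+1)\le J/16$ of the events $O_j$ can occur together. Hence $\frac1J\sum_j\mathbb P_0(O_j)\le\frac1{16}$. Adding the two bounds proves (7).

*Step 3: the agent enters the trap.* Call episode $k$ *trapped* if its second state is some $(i,y)$ with $\sigma_y(u_{k,i})=-1$. Given the model, the past and the current sample, this has probability

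$$\frac q2\Big(1-\frac1b\sum_i\mathbf 1\{j_k=j,\ u_{k,i}=u_i\}\Big).$$

Let $n_k$ count the trapped episodes before $k$. Then $\mathbb En_k\le qK/2$, so $\mathbb P(n_k>2qK)\le\frac14$. Together with (7), this gives

$$\mathbb P(k\text{ is trapped and }n_k\le2qK)\ge\frac q2\Big(1-\frac12-\frac14\Big)=\frac q8 .$$

*Step 4: the trap is costly.* Condition on $(j,u)$, the dataset, all the samples $(j_t,u_t)$ and all the visited states. This fixes the set of trapped episodes. By Step 1, $v$ remains uniform, and $v_k$ depends on $v$ only through the $n_k$ earlier trap rewards.

The means of these rewards lie in $[\frac38,\frac12]$. Flipping one coordinate of $v$ changes each mean by $\zeta/m$. If $n_k\le2qK$, the KL divergence between the two resulting laws is at most $5n_k\zeta^2/m^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Each coordinate of $v_k$ is therefore wrong with probability at least $\frac14$.

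By (3), we conclude that $\mathbb E\Delta_k\ge\frac q8\cdot\frac\zeta4$. ∎

**Proof of Theorem 1.** Take $q=\gamma/64$. The first condition in (4) holds because $d\le16b$. The second holds for any number of episodes up to $Jb\log A/(1024q)$, and this quantity is at least 2.

For (a), take $J=m=K=1$. Then $\zeta=\frac18$, and Lemma 7 gives $\mathbb E\Delta_1\ge q/512$.

For (b), take $m=b$ and $J=\min\{b,\lfloor C/\gamma^2\rfloor\}$. Build the instance for

$$K'=\min\big\{K,\lfloor Jb\log A/(1024q)\rfloor\big\}$$

episodes. By Lemma 7, the first $K'$ episodes alone cost at least $\frac1{512}\min\{qK',b\sqrt{qK'}\}$. This is the stated bound, since $b\ge d/16$ and $qK'\ge c\min\{\gamma K,\min\{d,C/\gamma^2\}\,d\log A\}$.

The remaining assertions follow from Lemma 6. ∎

### B.2 Proof of Corollary 2

For (a), apply Theorem 1(b) with $\log A\ge\max\{d,N,K\}$. Then $\gamma=1$ and the argument of $g$ is $K$.

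For (b), let problem $t$ be the construction with $d=20$, $A=2^{20t}$, $q=1/64$ and $J=m=K=1$. Condition (4) holds for all $N\le t$. Choose its $\eta$ small enough for Lemmas 6 and 7 to apply to all these $N$.

The features at $s_1$ do not depend on $t$. Join the problems at $s_1$, giving each its own copies of the other states. Each model extends linearly to the other copies, with valid rewards and transitions, and it never reaches them.

Draw $t$ with probability $a_t-a_{t+1}$, and then draw a model from problem $t$. The first offline trajectory reveals $t$, so TS behaves as it does in problem $t$. Hence

$$\mathbb E\Delta_1\ge c\sum_{t\ge N}(a_t-a_{t+1})=ca_N. \qquad ∎$$

### B.3 Proof of Proposition 3

Let $j$ be uniform on $\{\mathsf L,\mathsf R\}$. At $s_1$, action $a\in\{\mathsf L,\mathsf R\}$ leads to the absorbing state $s_a$ and has mean reward $\frac12+2\eta\mathbf 1\{a=j\}$. At $s_a$, a safe action has mean $\frac12$. A risky action has mean $0$ if $a=j$, and mean $\frac12+\eta$ otherwise. Rewards are Bernoulli and features are one-hot.

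The optimal policy plays $j$ and then the safe action. Let $\rho$ play uniformly and then safely, so that $C=2$.

As $\eta\to0$ with $N$ fixed, the posteriors at both steps of the first episode tend to the uniform law. With probability tending to $\frac14$, the first sample equals $j$ and the second does not. The agent then takes the risky action at $s_j$ and loses $\frac12$. Thus $\mathbb E\Delta_1\to\frac18$. ∎

### B.4 Proof of Theorem 4

Fix $k$. Write $\pi=\pi_k$, and let $\tilde V_h\in\mathcal V$ be the optimal value functions of $M_k$. Put

$$\nu_h=w_h^{M_k}(\tilde V_{h+1})-w_h^M(\tilde V_{h+1}),\qquad X_h=\phi_h^\top\nu_h .$$

We have $|X_h|\le H$. Let $G$ be the event that both $M$ and $M_k$ are $k$-good. By Lemma 8 and (2), $\mathbb P(G)\ge1-4\delta$. On $G$, $\|\nu_h\|_{\Lambda_{k,h}}\le2B$.

By (2), $\mathbb E\Delta_k=\mathbb E[V^\pi_{M_k}-V^\pi_M]$. Telescoping $\tilde V_h$ along a trajectory of $M$ shows that $V^\pi_{M_k}-V^\pi_M=\sum_h\mathbb E^\pi_MX_h$. Therefore

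$$\mathbb E\Delta_k\le4\delta H+\sum_h\mathbb E\big[\mathbf 1_G\,\mathbb E_M^\pi|X_h|\big]. \tag{9}$$

Let $\phi_{k,h}$ be the feature observed at step $h$ of episode $k$. Since $x\le2\ln(1+x)$ on $[0,1]$,

$$\sum_{k\le K}\|\phi_{k,h}\|^2_{\Lambda_{k,h}^{-1}}\le2\ln\frac{\det\Lambda_{K+1,h}}{\det\Lambda_{1,h}}\le2d\iota. \tag{10}$$

On $G$ we have $|X_h|\le2B\|\phi_h\|_{\Lambda_{k,h}^{-1}}$. Hence (9), (10) and Cauchy–Schwarz give

$$\mathrm{BayesRegret}(N,K)\le cH^2\iota\,d\sqrt K. \tag{11}$$

To use coverage, we must move the expectation in (9) from $M$ to $M_k$. We do this only for a truncation of $X_h$.

Fix $h$ and $\tau>0$, and let $f=\min\{1,|X_h|/\tau\}$. For $l\le h$, let $F_l(s)$ be the expectation of $f$ when $\pi$ runs in $M$ from state $s$ at step $l$. The policy $\pi$ is greedy for a linear function at every step, so $F_h$ belongs to the class $\mathcal F$ of Lemma 9. For $l<h$,

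$$F_l(s)=\phi(s,\pi_l(s))^\top\mu_l^M(F_{l+1})\in[0,1],$$

where $\pi_l$ is the step-$l$ rule of $\pi$. So $F_l\in\mathcal F$ as well.

Telescope $F_l$ along a trajectory of $M_k$ and apply (6). With $Z_l$ as in Lemma 9, we obtain on $G$

$$\begin{aligned}\mathbb E^\pi_Mf-\mathbb E^\pi_{M_k}f&=\sum_{l<h}\mathbb E^\pi_{M_k}\Big[\phi_l^\top\big(\mu_l^M(F_{l+1})-\mu_l^{M_k}(F_{l+1})\big)\Big]\\&\le\sum_{l<H}\sqrt{2C_l(M_k)/N}\,\big(Z_l(M)+Z_l(M_k)\big).\end{aligned}$$

Let $\Gamma$ be the minimum of 1 and the last expression. By Cauchy–Schwarz, (2) and Lemma 9, $\mathbb E\Gamma\le cH\sqrt\iota\,\gamma$.

We have $\tau f\le|X_h|\le\tau f+\tau^{-1}X_h^2\mathbf 1\{|X_h|>\tau\}$. On $G$, it follows that

$$\mathbb E^\pi_M|X_h|\le\mathbb E^\pi_{M_k}|X_h|+\tau\Gamma+\mathbf 1\{\tau<H\}\,\frac{4B^2}\tau\,\mathbb E^\pi_M\|\phi_h\|^2_{\Lambda_{k,h}^{-1}}.$$

By (6) and $\Lambda_{1,h}\preceq\Lambda_{k,h}$, the first term is at most $\min\{H,2B\sqrt{2C_h(M_k)/N}\}$. The mean of this bound is at most $cH\sqrt\iota\,\varepsilon$. Since $\delta\le\varepsilon$, inequality (9) becomes

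$$\mathbb E\Delta_k\le cH^2\sqrt\iota\,(\varepsilon+\tau\gamma)+\mathbf 1\{\tau<H\}\,\frac{4B^2}\tau\sum_h\mathbb E\|\phi_{k,h}\|^2_{\Lambda^{-1}_{k,h}}.$$

Taking $\tau=H$ proves the per-episode bound, because $\varepsilon\le\gamma$. Taking $\tau=d/\sqrt{\gamma K}$ and summing with (10) gives

$$\mathrm{BayesRegret}(N,K)\le cH^3\iota^2\big(\varepsilon K+d\sqrt{\gamma K}\big). \tag{12}$$

If $R_0=d\sqrt K$, the theorem follows from (11). If $g(\gamma K)=\gamma K$, it follows from the per-episode bound. In the remaining case it is (12). ∎

### B.5 Proof of Theorem 5

**Upper bound on $R^\star$.** Run the benchmark agent of Appendix A, and suppose that $M$ is 1-good. Then $M\in\mathcal M$, so $V^{\pi^t}_M\ge V^t_1(s_1)$. Write $\pi^*=\pi^*_M$. Telescoping gives

$$V^{\pi^*}_M-V_1^t(s_1)=\sum_h\mathbb E_M^{\pi^*}\Big[\big(\phi_h-\Pi_{s_h}(\omega^t_h)\big)^\top w^t_h\Big]+\sum_h\mathbb E^{\pi^*}_M\Big[\phi_h^\top\big(w_h^M(V^t_{h+1})-w_h^t\big)\Big].$$

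For the first sum we use the regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012). Let $\mathcal X$ be a closed convex subset of the unit ball, and let $x^t$ be the projection of $\alpha\sum_{t'<t}w^{t'}$ onto $\mathcal X$. Then, for every $x\in\mathcal X$,

$$\sum_t(x-x^t)^\top w^t\le\frac1{2\alpha}+\alpha\sum_t\|w^t\|^2 .$$

Applied at every state and step, this bounds the average over $t$ of the first sum by $\frac32H^2\sqrt{d/N}$. By (5) and (6), the second sum is at most $2B\sum_h\sqrt{2C_h(M)/N}$.

By Lemma 8 and the trivial bound $H$, the benchmark agent loses at most $cH^2\sqrt\iota\,\varepsilon$ per episode. The better of this agent and TS has regret at most $cH^2\iota R_0$, by (11).

**Lower bound on $R^\star$.** First note that $\varepsilon d\le C$. If $\gamma=1$, this holds because $C\ge d$. Otherwise $C\ge d\gamma^2=d\varepsilon^2\log A\ge(\varepsilon d)^2$.

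Reset $m=\lfloor d/2\rfloor\ge d/3$, $\kappa=2/\sqrt C$ and $\zeta=\frac1{64}\min\{\varepsilon,d/\sqrt K\}$. Use $\phi=\psi/2$ with $\psi\in\mathbb R\times\mathbb R\times\mathbb R^m$. There are three kinds of action at $s_1$:

- the actions $(1,0,x/m)$ for $x\in\{\pm1\}^m$;
- a null action $(1,0,0)$;
- the probes $(0,1,\pm\kappa e_l)$ for $l\in[m]$.

There are at most $2^d$ of them. All lead to an absorbing state with feature $(1,0,0)$. Rewards are Bernoulli with mean $\psi^\top(\frac12,\frac14,\zeta v)$, where $v$ is uniform on $\{\pm1\}^m$. The norm conditions of Section 2.2 hold.

Let $\rho$ play the null action or a uniform probe, each with probability $\frac12$. The optimal action is $x=v$, and $C_1(M)=2+2/\kappa^2\le C$.

Fix any agent, and let $n$ be its expected number of online probes. Each probe loses at least $\frac14$. If $n\ge\zeta K$, the regret is therefore at least $\zeta K/4$.

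Suppose that $n<\zeta K$. All mean rewards lie in $[\frac3{16},\frac58]$, where the Bernoulli KL divergence is at most 7 times the squared difference of the means. Compare the laws of the whole experiment under $v$ and under $v$ with coordinate $l$ flipped. Averaged over $v$ and $l$, their KL divergence is at most

$$28\zeta^2\Big(\frac K{m^2}+\frac{4N}{Cm}+\frac{4\zeta K}{Cm}\Big)\le\frac{28\,(9+12+1)}{64^2}<\frac12 .$$

The bound on the third term uses $\varepsilon d\le C$.

Let $\hat v_k=x$ if the agent plays $x$ in episode $k$, and let $\hat v_k=\mathbf 1$ otherwise. The episode loses at least $\zeta d_{\rm H}(\hat v_k,v)/m$. By Pinsker's and Jensen's inequalities, this has mean at least $\zeta/4$.

In both cases the regret is at least $\zeta K/4=R_0/256$.

**Bounds on $R^{\rm TS}$.** The upper bound is Theorem 4. For the lower bound, we already have $R^{\rm TS}\ge R^\star\ge cR_0$.

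If $\gamma K\le d^2\log A$, Theorem 1(b) gives $R^{\rm TS}\ge c\,g(\gamma K)$, because $C/\gamma^2\ge d$. Otherwise,

$$g(\gamma K)\le d\sqrt{\gamma K}\le\min\Big\{\frac{\gamma K}{\sqrt{\log A}},\;d\sqrt K\Big\}\le R_0 .$$

In either case, $R^{\rm TS}\ge c\,(R_0+g(\gamma K))$. ∎

## C Auxiliary Lemmas

We use two published inequalities.

*Self-normalized bound* (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_t$ be predictable, let $\xi_t$ be conditionally centered and $R$-sub-Gaussian, and let $\Lambda=\lambda I+\sum_t\phi_t\phi_t^\top$. With probability at least $1-\delta'$,

$$\Big\|\sum_t\phi_t\xi_t\Big\|_{\Lambda^{-1}}^2\le R^2\big(\ln\det(\Lambda/\lambda)+2\ln(1/\delta')\big).$$

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let $Y_t$ be independent positive semidefinite $d\times d$ matrices with $\|Y_t\|\le R$ and $\sum_t\mathbb EY_t=I$. Then $\sum_tY_t\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

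We also use the deterministic inequality

$$\Big\|\sum_t\phi_t\xi_t\Big\|_{\Lambda^{-1}}\le\|\xi\|_2. \tag{13}$$

**Lemma 8.** Let the constant in $B$ be large enough, and let $k\le K$. If $\mathcal H_k$ is generated by $M$, then $M$ is $k$-good with probability at least $1-2\delta$.

*Proof.* Fix $h$. For $V\in\mathcal V$, let $\xi_t=r_t+V(s'_t)-\phi_t^\top w_h^M(V)$. This is conditionally centered and $H$-sub-Gaussian, and

$$\hat w_{k,h}(V)-w_h^M(V)=\Lambda_{k,h}^{-1}\Big(\sum_t\phi_t\xi_t-\lambda w^M_h(V)\Big).$$

The regularization term has $\Lambda_{k,h}$-norm at most $2H\sqrt{\lambda d}$.

Projections are nonexpansive, so the functions in $\mathcal V$ are 1-Lipschitz in $w$ and $H\sqrt d$-Lipschitz in $\omega$. Hence $\mathcal V$ has a $\delta$-net in the supremum norm whose cardinality has logarithm at most $cd\iota$. Apply the self-normalized bound with a union bound over the net and over $h$. By (13), passing from the net to $\mathcal V$ costs at most $2\delta\sqrt{N+K}\le2$. This proves (5) with probability at least $1-\delta$.

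For the second condition, let $S=N\Sigma_h^\rho(M)+\lambda I$. Apply the matrix Chernoff bound, with $R=1/\lambda$, to the $N$ offline matrices $S^{-1/2}\phi_t\phi_t^\top S^{-1/2}$ and $\lambda$ copies of $S^{-1}$. It gives $\Lambda_{1,h}\succeq S/2$ except with probability $de^{-\lambda/8}\le\delta/H$. A union bound over $h$ finishes the proof. ∎

**Lemma 9.** Let $\pi_w(s)$ be the first maximizer of $\phi(s,a)^\top w$, and define

$$\mathcal F=\big\{s\mapsto\min\{1,|\phi(s,\pi_w(s))^\top\nu|\}\ :\ w,\nu\in\mathbb R^d\big\},$$

$$Z_h(M')=\sup_{F\in\mathcal F}\Big\|\mu_h^{M'}(F)-\Lambda_{1,h}^{-1}\sum_{t\le N}\phi_tF(s_t')\Big\|_{\Lambda_{1,h}}.$$

If the dataset is generated by $M$, then $\mathbb EZ_h(M)^2\le cd\iota\log A$.

*Proof.* Decompose the error as in Lemma 8. The regularization term contributes at most $\sqrt{\lambda d}$.

Condition on the step-$h$ state-action pairs. The next states are then independent. With independent uniform signs $\xi_t$, symmetrization gives

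$$\mathbb E\sup_F\Big\|\sum_t\phi_t\big(F(s'_t)-\mathbb EF(s_t')\big)\Big\|^2_{\Lambda_{1,h}^{-1}}\le4\,\mathbb E\sup_F\Big\|\sum_t\xi_t\phi_tF(s'_t)\Big\|^2_{\Lambda_{1,h}^{-1}}.$$

Condition also on the next states, and round each $F(s_t')$ down to a multiple of $1/N$. By (13), this changes the norm by at most 1.

The rounded vector is determined by the signs, in $\{-,0,+\}$, of the functions

$$\big(\phi(s'_t,a)-\phi(s_t',a')\big)^\top w\qquad\text{and}\qquad\phi(s_t',a)^\top\nu-l/N\quad(l\in\mathbb Z,\ |l|\le N).$$

These are at most $4N^2A^2$ affine functions of $(w,\nu)\in\mathbb R^{2d}$.

Let $T(n,D)$ be the largest number of sign patterns of $n$ affine functions on $\mathbb R^D$. A new hyperplane splits only the cells that it meets, each into at most three. Hence $T(n,D)\le T(n-1,D)+2T(n-1,D-1)$, and by induction $T(n,D)\le(2n+1)^D$. There are therefore at most $(3NA)^{4d}$ rounded vectors.

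Apply the self-normalized bound with $R=1$ to each of them. By a union bound, the largest squared norm exceeds

$$d\ln(1+N)+8d\ln(3NA)+2x$$

with probability at most $e^{-x}$. Integrating over $x\ge0$ proves the lemma. ∎
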